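# A short proof of Hole's generalization bounds for real valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of A. Hole's Vapnik-Chervonenkis bounds for learning real valued functions. The double sample argument is applied to a product of affine factors, for which both of the averages involved can be computed exactly. Vapnik's theorem is proved along the way, and the only tail estimate used is Markov's inequality. The bounds come out with better constants and under fewer hypotheses.

## 1. Introduction

For the neural network background we refer to Hole (1996). The main result of that paper is given as theorem 2 for noiseless data and as theorem 3 for noisy data. Informally, it says the following.

> A function is learned from $m$ random examples. It is unlikely that it misses by more than $\kappa-2\delta$ on at most a fraction $\gamma\epsilon$ of the examples, and yet misses by more than $\kappa$ on a set of probability above $\epsilon$. The chance of this is less than $2\Delta^2e^{-\epsilon m(1-\gamma)^2/4}$, where $\Delta$ is the growth function, at $2m$, of any class approximating the network to within $\delta$.

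Hole's theorem 4 is a companion result for unbounded loss functions. We prove all of these, together with the version of Vapnik's theorem underlying them (his theorem 1). In each case the leading factor 2 is replaced by 1, and no lower bound on $m$ is needed.

Hole takes the probabilistic part of his argument from Vapnik (1982) and Hole (1995). The classical proof needs a lower bound on the probability that a binomial variable reaches its mean, followed by a tail bound for a randomly permuted double sample. See Anthony and Shawe-Taylor (1993), and Cortes, Greenberg and Mohri (2019) for a complete account with leading factor 4. Catoni (2004) and Zhivotovskiy and Hanneke (2016) obtain related bounds by exponential moments and by shifted processes, respectively.

The closest earlier work, and the simplest proof I know that reaches Hole's constants, is Portier (2026), where the leading factor is $3/2$. Portier introduces the second sample by applying Jensen's inequality to $x\mapsto\exp(t(x-a)/\sqrt{x+a})$. This takes a lemma locating a range where the function is convex, a sub-Gaussian estimate for the random signs, and a separate argument for sets that the sample misses. The two cases are then recombined.

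None of these steps occurs below. We work with the product

$$\prod_{i=1}^m\big(1+t(P(h)-1_h(z_i))\big).$$

It is affine in each observation, so introducing the second sample is an identity, and the average over the random signs is exactly 1. The only analysis left is $\ln(1+x)\ge x-x^2$. It should be said that the inequalities of Vapnik and Portier treat all levels $\epsilon$ simultaneously. We make use of the fact that $\epsilon$ and $\gamma$ are fixed in Hole's theorems.

Several ingredients are borrowed. The double sample is due to Vapnik and Chervonenkis (1971), and exchanging its points in pairs is standard (Pollard 1984). The product is the gambler's capital used by Waudby-Smith and Ramdas (2020) to estimate a mean, and by Jang et al. (2023) for PAC-Bayes bounds. Wang and Mao (2024) use bets on the signs of a double sample to derive information-theoretic bounds. An exact cancellation similar to ours appears in Portier's treatment of sets missed by the sample. What I have not seen elsewhere is lemma 1, which bounds the expected supremum of the product by the growth function.

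On notation: $1_h$ is the indicator of the set $h$, and $\mathbf E$ denotes expectation. For a sequence $z=(z_1,\dots,z_m)$ we put $P_z(h)=\frac1m\sum_i1_h(z_i)$. The set of all functions from $X$ to $Y$ is $Map(X,Y)$. All classes are nonempty, and events on which we condition have positive probability. Like Hole, we make the usual assumption that the sets and suprema considered are measurable (Pollard 1984).

Theorems 1 to 4 are numbered as in Hole's paper. Section 3 contains the probabilistic argument and section 5 the counting argument. Section 4 may be skipped. Estimating the growth function of a particular architecture is a separate matter, which we do not take up.

## 2. Growth functions and related concepts

Let $H$ be a family of sets. Its *growth function* $\Delta_H(n)$ is the maximum, over all sequences $s_1,\dots,s_n$, of the number of distinct vectors $(1_h(s_1),\dots,1_h(s_n))$ with $h\in H$. It does not change if every set in $H$ is replaced by its complement.

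Let $F\subseteq Map(X,Y)$, where $Y\subseteq\mathbf R$. We write $F^+$ for the family of sets

$$f^+=\{(p,y)\in X\times Y\mid y>f(p)\},\qquad f\in F.$$

For $\delta\ge0$, a class $G\subseteq Map(X,Y)$ is *$\delta$-dense in $F$* if each $f\in F$ satisfies $\sup_p|f(p)-g(p)|\le\delta$ for some $g\in G$. The least value of $\Delta_{G^+}(n)$ among such classes is denoted $\Delta^\delta_{F^+}(n)$. It is attained, since the values are positive integers.

## 3. Sharp, noiseless learning

In the following lemma, $H$ is any family of events in a probability space $(Z,P)$, and $z$ is drawn according to $P^m$.

**Lemma 1.** *For $0\le t\le1$,*

$$\mathbf E\,\sup_{h\in H}\ \prod_{i=1}^m\Big(1+t\big(P(h)-1_h(z_i)\big)\Big)\le\Delta_H(2m).\tag{1}$$

**Proof.** Let $z'$ be an independent copy of $z$. Let $V$ be the set of vectors $v=(1_h(z'_i)-1_h(z_i))_{i\le m}$ with $h\in H$. It has at most $\Delta_H(2m)$ elements.

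By independence, the product in (1) is the average over $z'$ of $\prod_i\big(1+t(1_h(z_i')-1_h(z_i))\big)$. So the left side of (1) is at most $\mathbf E\max_{v\in V}\prod_i(1+tv_i)$.

Exchanging $z_i$ and $z'_i$ preserves the distribution of $(z,z')$ and changes the sign of $v_i$ in every $v\in V$. Since all factors are nonnegative, for each $\omega\in\{-1,1\}^m$ we get

$$\mathbf E\max_{v\in V}\prod_i(1+tv_i)=\mathbf E\max_{v\in V}\prod_i(1+t\omega_iv_i)\le\mathbf E\sum_{v\in V}\prod_i(1+t\omega_iv_i).$$

Now average over $\omega$. Each product in the last sum has average exactly 1. ■

**Lemma 2.** *Let $\epsilon\in(0,1]$, $\gamma\in[0,1)$ and $t=(1-\gamma)/2$. If $u_1,\dots,u_m\in[0,1]$ have mean at most $\gamma\epsilon$, then*

$$\prod_{i=1}^m\big(1+t(\epsilon-u_i)\big)\ge e^{\epsilon m(1-\gamma)^2/4}.$$

**Proof.** The numbers $\epsilon-u_i$ have mean at least $2t\epsilon$. Their squares have mean at most $\epsilon$, because $(\epsilon-u_i)^2\le\epsilon^2+(1-\epsilon)u_i$. For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2$, since the difference vanishes at 0 and has derivative $x(1+2x)/(1+x)$. So the logarithm of the product is at least $m(2t^2\epsilon-t^2\epsilon)=\epsilon mt^2$. ■

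We now recall Hole's model. A *noiseless learning situation* (QL situation) $\Lambda=(X,P,Y,F,f_0,S,m,\lambda,\nu)$ consists of

- a probability space $(X,P)$, a class $F\subseteq Map(X,Y)$ and a target $f_0:X\to Y$;
- a learning algorithm $\lambda:X^m\times S\to F$, written $(x,\sigma)\mapsto\lambda_x^\sigma$;
- a probability measure $\nu$ on $X^m\times S$ whose marginal on $X^m$ is $P^m$.

A *criterion* $\theta$ assigns to each function $f$ the set $\theta(f)\subseteq X$ on which it counts as correct. The global error, the training error and the probability of successful training are

$$E(f,\theta)=1-P(\theta(f)),\qquad E(f,\theta,x)=1-P_x(\theta(f)),\qquad \Omega_\Lambda(a,\theta)=\nu\{E(\lambda_x^\sigma,\theta,x)\le a\}.$$

**Theorem 1 (Vapnik's bound).** *Let $\gamma\in[0,1)$ and $\epsilon\in(0,1)$. For every family $H$ of events in a probability space $(Z,P)$,*

$$P^m\big\{z\ \big|\ P(h)>\epsilon\text{ and }P_z(h)\le\gamma\epsilon\text{ for some }h\in H\big\}\le\Delta_H(2m)\,e^{-\epsilon m(1-\gamma)^2/4}.\tag{2}$$

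*In particular, for every QL situation $\Lambda$ and criterion $\theta$,*

$$\nu\Big\{E(\lambda_x^\sigma,\theta)>\epsilon\ \Big|\ E(\lambda_x^\sigma,\theta,x)\le\gamma\epsilon\Big\}\le\frac{\Delta_{\theta(F)}(2m)}{\Omega_\Lambda(\gamma\epsilon,\theta)\,e^{\epsilon m(1-\gamma)^2/4}}.$$

**Proof.** Take $t=(1-\gamma)/2$. If $P(h)>\epsilon$, the factors in (1) exceed the positive numbers $1+t(\epsilon-1_h(z_i))$. So on the event in (2), lemma 2 shows that the supremum in (1) is at least $e^{\epsilon m(1-\gamma)^2/4}$. Markov's inequality gives (2). For the second statement, apply (2) to the complements of the sets $\theta(f)$, $f\in F$, and divide by the probability of the conditioning event. ■

## 4. Interpretation

Think of a gambler who, in each of $m$ rounds, bets at fair odds that the next example will fall outside $h$. The product in (1) is his final capital, and $t$ measures his stake. Lemma 2 says that he becomes exponentially rich if the sample underestimates $P(h)$. Lemma 1 says that allowing him to choose $h$ with hindsight raises his expected capital from 1 to at most $\Delta_H(2m)$.

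A larger stake gives more than Hole's theorems require: with $t=1-\gamma$, lemma 2 holds with twice the exponent. To see this, let $q\le\gamma\epsilon$ be the mean of the $u_i$. By concavity of the logarithm, the product at stake $s$ is at least $e^{m\phi(s)}$, where

$$\phi(s)=(1-q)\ln(1+s\epsilon)+q\ln(1-s+s\epsilon).$$

For $0\le s\le1-\gamma$ we have

$$\phi'(s)=\frac{\epsilon-q-s\epsilon(1-\epsilon)}{(1+s\epsilon)(1-s+s\epsilon)}\ge\epsilon\,\frac{(1-\gamma-s)+s\epsilon}{1+s\epsilon}\ge\epsilon(1-\gamma-s).$$

Integration gives $\phi(1-\gamma)\ge\epsilon(1-\gamma)^2/2$. Lemma 1 permits every stake in $[0,1]$, so the exponents in theorems 1 to 4 may all be doubled. The right side of (2) then becomes $\Delta_H(2m)$ times the usual multiplicative Chernoff bound for a single event.

## 5. Reduction to the growth function of $F^+$

The counting idea in the next lemma is Hole's. Stating it for arbitrary intervals lets one proof serve for all three remaining theorems.

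**Lemma 3.** *Let $G\subseteq Map(X,Y)$ with $Y\subseteq\mathbf R$. Let $p_1,\dots,p_n\in X$, and let $I_1,\dots,I_n\subseteq\mathbf R$ be intervals, possibly empty or unbounded. As $g$ ranges over $G$, the set $\{i\mid g(p_i)\in I_i\}$ takes at most $[\Delta_{G^+}(n)]^2$ values.*

**Proof.** Every interval is the difference of two downward closed subsets of $\mathbf R$. So it is enough to prove the bound $\Delta_{G^+}(n)$ when each $I_i$ is downward closed.

Let $\xi\subseteq G$ contain one function for each value taken. Let $y_i\in Y$ be the least of the finitely many numbers $g(p_i)$, $g\in\xi$, that lie outside $I_i$. Then for $g\in\xi$,

$$g(p_i)\in I_i\iff g(p_i)<y_i\iff(p_i,y_i)\in g^+.$$

If there is no such number, the index $i$ distinguishes no two members of $\xi$, and we choose $y_i\in Y$ arbitrarily. The sets $g^+$, $g\in\xi$, now have distinct indicator vectors on the $n$ points $(p_i,y_i)$. ■

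For real $\kappa$, let $\theta_\kappa(f)=\{p\in X\mid|f(p)-f_0(p)|\le\kappa\}$.

**Theorem 2 (Sharp, noiseless learning).** *For a QL situation $\Lambda$ with $Y\subseteq\mathbf R$, and for all $\gamma\in[0,1)$, $\epsilon\in(0,1)$, $\kappa>0$ and $\delta\ge0$,*

$$\nu\Big\{E(\lambda_x^\sigma,\theta_\kappa)>\epsilon\ \Big|\ E(\lambda_x^\sigma,\theta_{\kappa-2\delta},x)\le\gamma\epsilon\Big\}\le\frac{[\Delta^\delta_{F^+}(2m)]^2}{\Omega_\Lambda(\gamma\epsilon,\theta_{\kappa-2\delta})\,e^{\epsilon m(1-\gamma)^2/4}}.$$

**Proof.** Take a $\delta$-dense class $G$ attaining $\Delta^\delta_{F^+}(2m)$. Let $H$ consist of the sets $h_g=X\setminus\theta_{\kappa-\delta}(g)$, $g\in G$. By lemma 3, $\Delta_H(2m)\le[\Delta^\delta_{F^+}(2m)]^2$. If $g\in G$ is within $\delta$ of $f=\lambda_x^\sigma$, the triangle inequality gives

$$X\setminus\theta_\kappa(f)\ \subseteq\ h_g\ \subseteq\ X\setminus\theta_{\kappa-2\delta}(f).$$

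So when both events in the statement occur, $P(h_g)>\epsilon$ and $P_x(h_g)\le\gamma\epsilon$. Apply (2) and divide by $\Omega_\Lambda(\gamma\epsilon,\theta_{\kappa-2\delta})$. ■

## 6. Noise and general loss functions

A *noisy learning situation* (NL situation) $\Lambda=(X,Y,P,F,S,m,\lambda,\nu)$ has no target function. Here $P$ is a probability measure on $Z=X\times Y$, where $Y\subseteq\mathbf R$. The algorithm is a map $\lambda:Z^m\times S\to F$, and $\nu$ is a probability measure on $Z^m\times S$ with marginal $P^m$.

A *loss function* has the form $L(a,b)=\mu_L(|a-b|)$, with $\mu_L:[0,\infty)\to[0,\infty)$ nondecreasing. It is *$c$-Lipschitz* if $\mu_L$ is. For $z\in Z^m$ with $z_i=(x_i,y_i)$, put

$$E(f,L)=\int L(y,f(p))\,dP(p,y),\qquad E(f,L,z)=\frac1m\sum_{i=1}^mL(y_i,f(x_i)),$$

and let $\Omega_\Lambda(a,L)=\nu\{E(\lambda_z^\sigma,L,z)\le a\}$. The *sharp* loss $L_\kappa(a,b)$ equals 1 if $|a-b|>\kappa$ and 0 otherwise.

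**Theorem 3 (Sharp, noisy learning).** *For an NL situation $\Lambda$, and for all $\gamma\in[0,1)$, $\epsilon\in(0,1)$, $\kappa>0$ and $\delta\ge0$,*

$$\nu\Big\{E(\lambda_z^\sigma,L_\kappa)>\epsilon\ \Big|\ E(\lambda_z^\sigma,L_{\kappa-2\delta},z)\le\gamma\epsilon\Big\}\le\frac{[\Delta^\delta_{F^+}(2m)]^2}{\Omega_\Lambda(\gamma\epsilon,L_{\kappa-2\delta})\,e^{\epsilon m(1-\gamma)^2/4}}.$$

**Proof.** Take $G$ as in the previous proof, and let $H$ consist of the sets $h_g=\{(p,y)\in Z\mid|y-g(p)|>\kappa-\delta\}$. Lemma 3 gives the same bound on $\Delta_H(2m)$. If $g$ is within $\delta$ of $f=\lambda_z^\sigma$, then

$$\{(p,y)\mid|y-f(p)|>\kappa\}\ \subseteq\ h_g\ \subseteq\ \{(p,y)\mid|y-f(p)|>\kappa-2\delta\}.$$

Apply (2) and divide by $\Omega_\Lambda(\gamma\epsilon,L_{\kappa-2\delta})$. ■

For unbounded losses, Hole imposes a moment condition. A map $\psi:F\to Map(X,Y)$ is a *$(\delta,L)$-balancer for $\Lambda$ with bound $\tau$* if $|\psi(f)(p)-f(p)|\le\delta$ for all $f$ and $p$, and every function $g=\psi(\lambda_z^\sigma)$ satisfies

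$$\int L(y,g(p))^2\,dP(p,y)\le\tau^2E(g,L)^2<\infty.\tag{3}$$

**Theorem 4 (Smooth, noisy learning).** *Let $\Lambda$ be an NL situation, $L$ a loss function, and $\psi$ a $(\delta,L)$-balancer with bound $\tau\ge1$. If $\delta>0$, suppose that $L$ is $c$-Lipschitz; if $\delta=0$, read $c\delta$ as 0. Then for all $\gamma\in[0,1)$ and $\epsilon>0$,*

$$\nu\Big\{E(\lambda_z^\sigma,L)>\epsilon\ \Big|\ E(\lambda_z^\sigma,L,z)\le\gamma\epsilon-2c\delta\Big\}\le\frac{[\Delta_{\psi(F)^+}(2m)]^2}{\Omega_\Lambda(\gamma\epsilon-2c\delta,L)\,e^{m(1-\gamma)^4/(4\tau^2)}}.$$

The proof is in the appendix. Hole's bound has an extra factor 2, and $\tau^4$ in place of $\tau^2$, so it follows from this one. He also assumes that $m\ge4\tau^4/(1-\gamma)^4$, that $\mu_L$ is continuous and strictly increasing, and that $F$ is closed under addition of constants. These assumptions are not needed here.

Hole's proof invokes a second result of Vapnik (1982), his theorem 7.6 on unbounded losses. We truncate the loss instead, a standard device for lower bounds on empirical means (see e.g. Mendelson 2017). The truncated loss is then written as an average of indicators, as in Portier (2026).

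## Appendix: Proof of theorem 4

Put $G=\psi(F)$, $\ell_g(p,y)=L(y,g(p))$ and $\eta=\epsilon-c\delta$. The conditioning event is nonempty, so $2c\delta\le\gamma\epsilon$ and $\eta>0$. Set

$$b=\frac{1-\gamma}2,\qquad a=\frac{4b}{\tau^2},\qquad u_g=\min\Big(\frac{a\ell_g}{\eta},\,1\Big).$$

We first transfer lemma 1 to the functions $u_g$. Attach to each example an independent number $r$, uniform on $[0,1]$, and consider the events

$$h_g=\{(p,y,r)\mid a\ell_g(p,y)>r\eta\},\qquad g\in G.$$

Since $\mu_L$ is nondecreasing, $(p,y,r)\notin h_g$ exactly when $g(p)$ lies in a certain interval determined by $y$ and $r$. So lemma 3 bounds the growth function of these events. The average of $1_{h_g}(p,y,r)$ over $r$ is $u_g(p,y)$. Apply lemma 1 and move the average over $r_1,\dots,r_m$ inside the supremum. This gives, for $0\le t\le1$,

$$\mathbf E\,\sup_{g\in G}\ \prod_{i=1}^m\Big(1+t\Big(\int u_g\,dP-u_g(z_i)\Big)\Big)\le[\Delta_{G^+}(2m)]^2.\tag{4}$$

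Now suppose that both events in the theorem occur, and let $g=\psi(\lambda_z^\sigma)$. The losses of $g$ and $\lambda_z^\sigma$ differ everywhere by at most $c\delta$. Hence

$$E(g,L)>\eta\qquad\text{and}\qquad E(g,L,z)\le\gamma\epsilon-c\delta\le\gamma\eta.$$

By the second inequality, the numbers $u_g(z_i)$ have mean at most $\gamma a$. By the first, the function $w=a\ell_g/E(g,L)$ satisfies $u_g\ge\min(w,1)\ge w-w^2/4$. We have $\int w\,dP=a$, and (3) gives $\int w^2dP\le\tau^2a^2=4ab$. Therefore

$$\int u_g\,dP\ge(1-b)a.$$

Apply lemma 2 with $\epsilon'=(1-b)a$ and $\gamma'=\gamma/(1-b)$. This is allowed, since $0<\epsilon'\le4b(1-b)\le1$, $1-\gamma'=b/(1-b)\in(0,1]$ and $\gamma'\epsilon'=\gamma a$. It shows that for $t=(1-\gamma')/2$, the logarithm of the supremum in (4) is at least

$$\frac{m\epsilon'(1-\gamma')^2}4=\frac{mb^3}{(1-b)\tau^2}\ge\frac{4mb^4}{\tau^2}=\frac{m(1-\gamma)^4}{4\tau^2}.$$

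Apply Markov's inequality to (4) and divide by $\Omega_\Lambda(\gamma\epsilon-2c\delta,L)$. ■
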